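# On the complexity of time-indexed lower bounds: an EXPTIME-complete LP relaxation of a polynomially solvable scheduling problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For minimizing total weighted completion time on one machine with release dates, the weaker of the two classical time-indexed linear-programming (LP) relaxations coincides with a fast combinatorial lower bound. We ask whether the stronger, nonpreemptive relaxation can also be evaluated quickly when the data are written in binary.

We prove that comparing its value with a given integer is EXPTIME-complete for one machine with series-parallel precedence constraints, imposed period by period in the standard way. Hence, with no complexity assumption, no deterministic polynomial-time algorithm computes this bound, even with additive error below 1/2. The scheduling problem itself is solvable in polynomial time.

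Without precedence constraints the same question is NP-complete, both for one machine with release dates and for identical parallel machines. Unless P = NP, no polynomial-time lower bound dominates the relaxation for these problems. Our results concern exact and additive computation, and do not exclude approximation with small relative error.

*Keywords:* Combinatorial lower bounds; LP-based lower bounds; Time-indexed formulations; Computational complexity; Scheduling

## 1. Introduction

A branch-and-bound code evaluates a lower bound at every node, so its designer must weigh the strength of the bound against its cost. Combinatorial bounds, such as those obtained by splitting jobs, are cheap. Time-indexed linear programs give strong bounds, but they have variables for every unit of time, and their size is exponential in the length of the input.

Size alone does not make a bound expensive. Dyer and Wolsey [6] studied two time-indexed relaxations. The variable $y_{jt}$ of the first says that job $j$ is in process in period $t$, and the variable $x_{jt}$ of the second says that $j$ completes at time $t$. For one machine with release dates, the $y_{jt}$-LP can be solved in $O(n\log n)$ time, and Uma, Wein and Williamson [23] proved that its value equals a job-splitting bound of Belouadah, Posner and Potts [2]. This paper asks whether the stronger $x_{jt}$-LP also has a fast combinatorial equivalent.

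We are given $n$ jobs and $m$ identical machines. Job $j$ has a positive integer processing time $p_j$, a positive integer weight $w_j$ and a nonnegative integer release date $r_j$. Jobs may not be interrupted, and the objective is $\sum w_jC_j$, where $C_j$ is the completion time of $j$.

We consider the three problems of [23], namely $1|r_j|\sum w_jC_j$, $P||\sum w_jC_j$ and $P|r_j|\sum w_jC_j$. We also consider $1|\mathrm{sp}|\sum w_jC_j$, which has one machine, no release dates and a series-parallel precedence order $\prec$. Such an order is built from single jobs by taking disjoint unions and by placing one order entirely before another. All numbers are written in binary, and $N$ denotes the input length.

### 1.1. Discussion of previous related work

Uma et al. [23] also identified the parallel-machine bound of Eastman, Even and Isaacs [7] with an LP bound. They showed by examples that the stronger job-splitting bound of [2] and the $x_{jt}$-bound are incomparable.

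Several methods reduce the work needed for the $x_{jt}$-bound. Van den Akker, Hurkens and Savelsbergh [1] use column generation. Pan and Shi [20] show that the bound equals the best of a family of transportation bounds. For precedence constraints, Möhring, Schulz, Stork and Uetz [19] combine Lagrangian relaxation with minimum cuts. All these methods still work with the individual time periods. Im and Li [11] pass to a program of polynomial size at the price of a factor $1+\varepsilon$ in their approximation guarantee. The period-by-period precedence constraints used below go back to Christofides, Alvarez-Valdés and Tamarit [4], and appear in the approximation algorithms of Hall, Schulz, Shmoys and Wein [9] and of Li [17]. We know of no earlier determination of the complexity of the bound itself.

General linear programming is P-complete [5], and a succinct encoding typically raises the complexity of a problem by an exponential [21]. Feige and Kilian [8] characterized EXPTIME by games, and such games are solved by exponentially large linear programs [13]. Kalai, Raz and Regev [12] used proof systems to show hardness of approximate linear programming. Průša and Werner [22] showed that several polynomial-size relaxations are as hard as general linear programming. Our reduction draws on these ideas. The additional difficulty here is that we cannot choose the constraints: they are the same in every period, and we control only the data of polynomially many jobs.

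### 1.2. Discussion of results

Our main result is that deciding whether the $x_{jt}$-bound is at most a given integer is EXPTIME-complete for $1|\mathrm{sp}|\sum w_jC_j$. Lawler [14] solves this scheduling problem in polynomial time, and P $\ne$ EXPTIME is a theorem [10]. Dropping integrality therefore makes the problem provably harder. The hardness persists with an additive gap of one. We also show unconditionally that the running time of an exact method cannot be polynomial in $N$ times an arbitrarily small power of the time horizon.

For the three problems of [23], the same decision problem is NP-complete. Unless P = NP, every polynomial-time lower bound for any of them falls below the $x_{jt}$-bound on some instance. Thus no efficient refinement of job splitting can always match the LP.

The hard instances have exponentially long horizons and very small relative gaps. When the horizon is polynomial in $N$, the LP is of course solvable in polynomial time.

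Section 2 defines the relaxation and our source of hardness. Section 3.1 treats precedence constraints, and Section 3.2 treats release dates and parallel machines.

## 2. Background

### 2.1. The LP-relaxation

Let $T=\max_j r_j+\sum_jp_j$. Period $t$ is the interval $[t-1,t]$. There is a variable $x_{jt}\ge0$ for $r_j+p_j\le t\le T$, and $x_{jt}=0$ for all other $t$. Write $C_j=\sum_t t\,x_{jt}$.

**The $x_{jt}$-LP:** minimize $\sum_j w_jC_j$ subject to

$$\sum_t x_{jt}=1,\qquad j=1,\dots,n, \tag{1}$$

$$\lambda_t:=\sum_j\sum_{\tau=t}^{t+p_j-1}x_{j\tau}\le m,\qquad t=1,\dots,T, \tag{2}$$

$$\sum_{\tau\le t+p_k}x_{k\tau}\le\sum_{\tau\le t}x_{j\tau},\qquad j\prec k,\quad t=0,\dots,T. \tag{3}$$

Let $LB^x$ be its value and $OPT$ the cost of an optimal schedule. We call $\lambda_t$ the *load* of period $t$. By (1), $(x_{jt})_t$ is a probability distribution for the completion time of $j$. Summing over the periods that each job occupies gives

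$$\sum_t\lambda_t=\sum_jp_j,\qquad \sum_jp_jC_j=\sum_t\Big(t-\frac12\Big)\lambda_t+\frac12\sum_jp_j^2. \tag{4}$$

### 2.2. Cube systems and refereed games

Let $d\ge1$. For $s=(s_0,\dots,s_{d-1})\in\{0,1\}^d$, let $s^l$ be $s$ with bit $l$ flipped. A *cube system* has one or more unknown functions $f:\{0,1\}^d\to[0,1]$ and a list of constraints. Each constraint requires a sum of terms of the forms

$$\pm1,\qquad \pm s_l,\qquad \pm f(s),\qquad \pm f(s^l)$$

to be nonnegative for every $s$. Terms may repeat, and an equation counts as two constraints. The *size* $\sigma$ is $d$ plus the number of unknowns plus the total number of terms. An *$\varepsilon$-solution* consists of functions with values in $[0,1]$ for which every such sum is at least $-\varepsilon$ everywhere. A *solution* is a $0$-solution.

In a *refereed game*, a probabilistic polynomial-time referee with private coins exchanges private messages with two players, and then accepts or rejects. Each player sees and remembers only his own conversation, and may randomize.

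**Theorem 2.1** (Feige and Kilian [8]). *Every language in EXPTIME has a refereed game with the following property. On a word in the language, player I has a strategy that is accepted with probability at least $2/3$ against every strategy of player II. On any other word, player II has a strategy that holds the acceptance probability to at most $1/3$ against every strategy of player I.*

## 3. Analytical evaluation of the complexity of the lower bound

### 3.1. One machine with precedence constraints

**Theorem 3.1.** *Given an instance of $1|\mathrm{sp}|\sum w_jC_j$ and an integer $\kappa$, deciding whether $LB^x\le\kappa$ is EXPTIME-complete. It remains EXPTIME-hard under the promise that $LB^x=\kappa$ or $LB^x\ge\kappa+1$.*

**Theorem 3.2.** *There is a constant $\varepsilon_0>0$ such that no deterministic Turing machine decides whether $LB^x\le\kappa$ for $1|\mathrm{sp}|\sum w_jC_j$ in time $N^{O(1)}T^{\varepsilon_0}$.*

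Both theorems rest on the fact that the relaxation can simulate any cube system.

**Proposition 3.3.** *There are an integer constant $c$ and a polynomial-time algorithm that maps a cube system of dimension $d$ and size $\sigma$ to an instance of $1|\mathrm{sp}|\sum w_jC_j$ with $T\le\sigma^c3^d$ and an integer $\kappa$, such that:*

1. *$LB^x\ge\kappa$, with equality if the system has a solution;*
2. *if $LB^x\le\kappa+\delta$, then the system has a $(\sigma^c18^d\delta)$-solution.*

We first describe how polynomials represent fractional schedules. A job of length $p$ that starts at time $t$ has load polynomial $z^t(1+z+\dots+z^{p-1})$. For a group of jobs in fixed relative positions, the sum $\varphi$ of these polynomials is the *profile* of the group. If the whole group is delayed by a random amount with generating polynomial $\pi$, its expected load is $\varphi\pi$.

Profiles can have coefficients above 1, even on one machine. Take four unit jobs with $1\prec2$ and $1\prec3$. The LP may put half of each of jobs 1 and 4 in each of periods 1 and 3, and half of each of jobs 2 and 3 in each of periods 2 and 4. Jobs 1, 2 and 3 then move as one group with profile $1+2z$.

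We will choose weights that hold such groups together. Keeping the machine fully loaded then imposes polynomial identities on the delay distributions, and each identity stands for exponentially many linear equations. The next two lemmas turn a cube system into such identities, and the third builds the profiles.

Throughout, $\|\cdot\|$ is the sum of the absolute values of the coefficients, and inequalities between polynomials are coefficientwise. Polynomials constructed by the reduction are stored as lists of nonzero terms. Put $z_l=z^{3^l}$ and $Q=\prod_{l<d}(1+z_l)$. We identify a function $f$ on the cube with the polynomial $\sum_sf(s)\prod_lz_l^{s_l}$. Functions with values in $[0,1]$ become the polynomials $v$ with $0\le v\le Q$, which we call *cube polynomials*.

**Lemma 3.4.** *From a cube system one can construct, in polynomial time, $O(\sigma^2)$ equations in $v_0=Q$ and unknown cube polynomials $v_1,\dots,v_q$, where $q=O(\sigma^2)$. Each equation sets to zero a signed sum of at most $2\sigma$ terms $v_k$ or $z_lv_k$ with $l<d$. If the system has a solution, so do the equations. If cube polynomials satisfy the equations with error at most $\eta$ in every coefficient, then the system has a $4\sigma\eta$-solution.*

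**Proof.** Keep the original unknowns. For each of them, say $f$, and each $l<d$, introduce new unknowns $f^l,v',v''$ with

$$f=v'+z_lv'',\qquad f^l=z_lv'+v''. \tag{5}$$

For each $l<d$, introduce new unknowns $\chi_l,v$ with

$$\chi_l=z_lv,\qquad v+\chi_l=Q. \tag{6}$$

In a constraint with $\nu$ terms, replace $1,s_l,f(s),f(s^l)$ by $Q,\chi_l,f,f^l$. Equate the resulting sum with $\nu$ copies of a new slack unknown.

Given a solution, take $f^l(s)=f(s^l)$ and $\chi_l(s)=s_l$. Let $v',v'',v$ vanish where $s_l=1$, and equal $f(s),f(s^l),1$, respectively, where $s_l=0$. The slacks lie in $[0,1]$, and all equations hold.

Now suppose the errors are at most $\eta$. If $s_l=1$, multiplication by $z_l$ moves the coefficient at $s$ to an exponent with a ternary digit 2, where every cube polynomial vanishes. Hence $v'(s),v''(s),v(s)\le\eta$ when $s_l=1$.

If $s_l=0$, then (5) gives the following four equations, each up to an error $\eta$:

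$$f(s)=v'(s),\quad f^l(s)=v''(s),\quad f(s^l)=v'(s^l)+v''(s),\quad f^l(s^l)=v'(s)+v''(s^l).$$

Thus $|f^l(s)-f(s^l)|\le3\eta$ for all $s$. Likewise (6) gives $|\chi_l(s)-s_l|\le2\eta$. Since the slacks are nonnegative, each original constraint is violated by at most $\eta+3\nu\eta\le4\sigma\eta$. □

Next we pass to probability distributions. Introduce unknown polynomials $u_0,\dots,u_{d+1}$ and $g_k,\bar g_k$ for $k=1,\dots,q$, and let $g_0$ be another name for $u_d$. Impose

$$2u_{l+1}-(1+z_l)u_l=0,\qquad l=0,\dots,d, \tag{7}$$

$$g_k+\bar g_k-2u_{d+1}=0,\qquad k=1,\dots,q, \tag{8}$$

and, for each equation $\sum_{k=0}^qb_k(z)v_k=0$ of Lemma 3.4,

$$\sum_{k=0}^qb_k(z)\,(g_k-z_du_d)=0. \tag{9}$$

Let $\omega=(3^{d+1}-1)/2$. Give $u_l$ the degree bound $(3^l-1)/2$, and give $g_k,\bar g_k$ ($k\ge1$) the degree bound $\omega$. List all these unknowns as $\pi_0=u_0,\pi_1,\pi_2,\dots$, and let $\omega_i$ be the degree bound of $\pi_i$. A family $(\pi_i)$ is *admissible* if $\pi_i\ge0$, $\pi_i(1)=1$ and $\deg\pi_i\le\omega_i$ for all $i$. This forces $u_0=1$.

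Write the left-hand sides of (7)–(9) as

$$R_e=\sum_ia_{ei}(z)\pi_i,\qquad e=1,\dots,E.$$

The $a_{ei}$ are integer polynomials of degree at most $\omega$ and norm $O(\sigma)$. By inspection, $\sum_ia_{ei}(1)=0$ for every $e$.

**Lemma 3.5.** *If the cube system has a solution, some admissible family satisfies (7)–(9). Conversely, if nonnegative polynomials $\pi_i$ satisfy $\|u_0-1\|\le\eta$ and $\|R_e\|\le\eta$ for all $e$, then the cube system has an $O(\sigma^32^d\eta)$-solution.*

**Proof.** Let $U_l=2^{-l}\prod_{i<l}(1+z_i)$, so that $U_d=2^{-d}Q$. Given a solution $(v_k)$ of the equations of Lemma 3.4, set

$$u_l=U_l,\qquad g_k=2^{-d}\big(v_k+z_d(Q-v_k)\big),\qquad \bar g_k=2^{-d}\big(Q-v_k+z_dv_k\big).$$

This family is admissible and satisfies (7) and (8). It satisfies (9) because $g_k-z_du_d=2^{-d}(1-z_d)v_k$ for $k=0,\dots,q$.

For the converse, induction on (7) gives $\|u_l-U_l\|\le(l+1)\eta$. Let $k\ge1$. By (8) and $\bar g_k\ge0$, each coefficient of $g_k$ exceeds that of $2U_{d+1}$ by at most $(2d+5)\eta$. Below exponent $3^d$, the polynomial $2U_{d+1}$ agrees with $2^{-d}Q$.

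Let $v_k$ be the coefficientwise minimum of $2^dg_k$ and $Q$. It is a cube polynomial. At each exponent below $3^d$ it differs from $2^dg_k$ by at most $2^d(2d+5)\eta$, and the same estimate holds for $v_0=Q$ and $2^dg_0$.

The sum $\sum_kb_kv_k$ has degree below $3^d$, and $z_du_d$ contributes nothing to (9) at those exponents. Hence every coefficient of $\sum_kb_kv_k$ has absolute value at most $2^d\eta+2\sigma\,2^d(2d+5)\eta$. Apply Lemma 3.4. □

We now design one profile for each $\pi_i$. It has an opening part, one part for each equation, and a closing part. For the opening part, define

$$\gamma_i=\begin{cases}2+(d+1-l+q)(1-z_l)&\text{if $\pi_i$ is $u_l$ with $l\le d$},\\ 2&\text{if $\pi_i$ is $u_{d+1}$},\\ 1&\text{otherwise.}\end{cases}$$

Every prefix sum of the coefficients of $\gamma_i$ is at least 1. Also $\deg\gamma_i+\omega_i\le\omega$, so $\gamma_i^*(z)=z^{\omega-\omega_i}\gamma_i(1/z)$ is a polynomial. Set

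$$h=1+\max_{e,i}\|a_{ei}\|,\quad K=2h(d+q+2),\quad D=2\omega+1,\quad M=(2E+1)D+\omega,$$

and let $J=1+z+\dots+z^{M-1}$. Define $\varphi_i$ by

$$(1-z)\varphi_i=h\gamma_i+\sum_{e=1}^E\big(z^{(2e-1)D}-z^{2eD}\big)a_{ei}-hz^{(2E+1)D}\gamma_i^*. \tag{10}$$

**Lemma 3.6.** *Each $\varphi_i$ is a polynomial of degree $M-\omega_i-1$. Its coefficients up to that degree are positive integers and are not all equal. Moreover $\sum_i\varphi_i(1)=KM$. If an admissible family satisfies (7)–(9), then $\sum_i\varphi_i\pi_i=KJ$.*

**Proof.** The coefficients of $\varphi_i$ are the prefix sums of the coefficients of the right-hand side of (10).

- At exponents below $D$, they are $h$ times prefix sums of $\gamma_i$.
- At exponents from $(2e-1)D$ to $(2e+1)D-1$, they are at least $h\gamma_i(1)-\|a_{ei}\|\ge1$.
- At exponent $(2E+1)D+\tau$ with $\tau\ge0$, the coefficient is $h$ times the sum of the coefficients of $\gamma_i$ at exponents below $\omega-\omega_i-\tau$. This is positive if $\tau<\omega-\omega_i$ and zero otherwise.

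The positive coefficients are not all equal, since $\pi_i$ occurs in (7) or (8).

Take any admissible family satisfying (7) and (8). Since $(1-z_l)u_l=2u_l-2u_{l+1}$, we have

$$2u_l+\sum_{i<l}(1-z_i)u_i=2\quad(0\le l\le d+1),\qquad g_k+\bar g_k+\sum_{i\le d}(1-z_i)u_i=2\quad(1\le k\le q).$$

Adding these $d+q+2$ identities gives $h\sum_i\gamma_i\pi_i=K$.

Each $u_l=U_l$ is palindromic. Hence the reversed family $z^{\omega_i}\pi_i(1/z)$ is also admissible and satisfies (7) and (8). Apply the last identity to it, substitute $1/z$ for $z$, and multiply by $z^\omega$. This gives $h\sum_i\gamma_i^*\pi_i=Kz^\omega$. By (10),

$$\sum_i\varphi_i\pi_i=KJ+(1+z+\dots+z^{D-1})\sum_ez^{(2e-1)D}R_e.$$

This proves the last claim. An admissible family satisfying (7) and (8) always exists: take $u_l=U_l$ and $g_k=\bar g_k=U_{d+1}$. For it, $R_e(1)=\sum_ia_{ei}(1)=0$, so evaluation at $z=1$ gives $\sum_i\varphi_i(1)=KM$. □

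**Proof of Proposition 3.3.**

*The jobs.* Divide the coefficient sequence of $\varphi_i$ into maximal runs of equal values. A run of length $p$ and value $H$ that begins at exponent $t$ becomes a *layer* of $H$ jobs. Each job $j$ of this layer has processing time $p$ and *offset* $o_j=t+1$. Every job of a layer precedes every job of the next layer. These layers form *branch* $i$, which has at least two layers by Lemma 3.6.

Add $K$ unit jobs with offset 0, the *sources*, preceding all branches. Add $K$ unit jobs with offset $M+1$, the *sinks*, following all branches. The resulting order is series-parallel. With $L=M+2$, Lemma 3.6 gives

$$T=2K+KM=KL=\sigma^{O(1)}3^d.$$

Both the number of layers of branch $i$ and their sizes are at most $\|(1-z)\varphi_i\|=\sigma^{O(1)}$. The instance can therefore be read off from (10) in polynomial time.

*The weights.* Call $(j,k)$ a *link* if $j$ and $k$ lie in consecutive layers of one branch, with $j$ in the earlier layer. For this purpose only, regard the sources and the sinks as an extra first and last layer of branch 0. Every link satisfies $o_k=o_j+p_j$; for the sinks this uses $\omega_0=0$. Set

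$$w_j=np_j+\#\{\text{links entering }j\}-\#\{\text{links leaving }j\}\ge1.$$

Since $T=\sum_jp_j$, (2) and (4) force $\lambda_t=1$ for all $t$ in every feasible $x$. By (4), the objective equals $\kappa+\Delta$, where

$$\kappa=\frac n2\Big(T^2+\sum_jp_j^2\Big)+\sum_{\text{links }(j,k)}p_k,\qquad \Delta=\sum_{\text{links }(j,k)}(C_k-C_j-p_k).$$

The number $\kappa$ is an integer, because $T^2$ and $\sum_jp_j^2$ have the same parity.

By (3) and induction along the layers, no job starts before its offset. Let

$$X_j=\sum_tx_{jt}z^{t-p_j-o_j}$$

be the generating polynomial of the *delay* of $j$, that is, its start time minus its offset. For a link $(j,k)$, constraint (3) says that $(X_j-X_k)/(1-z)$ has nonnegative coefficients. Their sum is the difference of the mean delays, which is $C_k-C_j-p_k$. Hence every term of $\Delta$ is nonnegative, and $LB^x\ge\kappa$. It also follows that $\|X_j-X_k\|\le2(C_k-C_j-p_k)$. Summing along a simple undirected path gives

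$$\|X_j-X_k\|\le2\Delta\quad\text{whenever $j$ and $k$ are connected by links.} \tag{11}$$

This applies to any two jobs of one branch, and to any source and sink.

*From a solution to a fractional schedule.* Suppose the cube system has a solution, and let $(\pi_i)$ be the admissible family of Lemma 3.5. Choose $b$ uniformly from $\{0,\dots,K-1\}$, and choose $\tau_i$ with distribution $\pi_i$. Delay the sources and sinks by $bL$, and delay all jobs of branch $i$ by $bL+\tau_i$.

Branch $i$ has length $M-\omega_i$, and $\tau_i\le\omega_i$. Every outcome therefore respects the precedence order and lies in $[0,T]$, although it need not respect the machine capacity. So the average $x$ of the outcomes satisfies (1) and (3). By Lemma 3.6 its load polynomial is

$$\frac1K\sum_{b=0}^{K-1}z^{bL}\Big(K+z\sum_i\varphi_i\pi_i+Kz^{L-1}\Big)=1+z+\dots+z^{T-1}.$$

Thus (2) holds as well. Linked jobs have equal delays, so $\Delta=0$. This proves part 1.

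*From a fractional schedule to an approximate solution.* Let $x$ be feasible with $\Delta\le\delta$. Only sources can occupy period 1, so some source has delay zero with probability at least $1/K$. By (11), a sink starts at time $L-1$ with probability at least $1/K-2\delta$. By (3), every job of every branch completes by time $L-1$ with at least that probability.

Choose a job $j$ in the last layer of branch $i$. It completes by time $L-1$ exactly when its delay is at most $\omega_i$. Let $\pi_i$ be the part of $KX_j$ of degree at most $\omega_i$. Then

$$\pi_i\ge0,\qquad \deg\pi_i\le\omega_i,\qquad \pi_i(1)\ge1-2K\delta. \tag{12}$$

Put $\Lambda=\frac1K\sum_i\varphi_i\pi_i$, which has degree below $M$. Write $(\cdot)^+$ for the coefficientwise positive part. By (11), $\|(\pi_i/K-X_k)^+\|\le2\delta$ for every job $k$ of branch $i$.

Multiply $\pi_i/K-X_k$ by $z^{o_k}(1+\dots+z^{p_k-1})$ and sum over the jobs of all branches. The result is $z\Lambda$ minus the load polynomial of these jobs, and its positive part has norm at most $2T\delta$. Since loads are at most 1,

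$$\|(\Lambda-J)^+\|\le2T\delta.$$

On the other hand, (12) and Lemma 3.6 give $\Lambda(1)\ge M(1-2K\delta)\ge M-2T\delta$. Therefore

$$\|\Lambda-J\|=2\|(\Lambda-J)^+\|+M-\Lambda(1)\le6T\delta.$$

Multiplying by $K(1-z)$ yields

$$\Big\|\sum_i(1-z)\varphi_i\pi_i-K(1-z^M)\Big\|\le12T^2\delta. \tag{13}$$

All products $\gamma_i\pi_i$ and $a_{ei}\pi_i$ have degree at most $2\omega<D$. So, by (10), the part of the polynomial in (13) with exponents in $[(2e-1)D,\,2eD)$ is exactly $z^{(2e-1)D}R_e$. Hence $\|R_e\|\le12T^2\delta$ for every $e$.

It remains to control $u_0=\pi_0$, which by (12) is a constant at least $1-2K\delta$. Since $\Lambda(1)\le M+2T\delta$,

$$\sum_i\varphi_i(1)\big(\pi_i(1)-1+2K\delta\big)=K\Lambda(1)-KM+2K^2M\delta\le4KT\delta.$$

Every summand is nonnegative, and $\varphi_0(1)\ge1$. Thus $|u_0-1|\le4T^2\delta$.

Lemma 3.5 with $\eta=12T^2\delta$ now gives an $O(\sigma^32^dT^2\delta)$-solution. As $T=\sigma^{O(1)}3^d$ and $\sigma\ge2$, part 2 holds for a suitable constant $c$. □

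We can now prove the two theorems. The first proof represents a strategy by its realization probabilities, following Koller and Megiddo [13].

**Proof of Theorem 3.1.** The LP can be written out and solved in time polynomial in $N$ and $T$, so the problem is in EXPTIME.

For hardness, fix a language in EXPTIME, its referee from Theorem 2.1, and an input word. After padding, there are $k$ rounds, and in each round the referee sends one bit to each player and receives one bit from each. Let $\alpha,\beta\in\{0,1\}^{2k}$ be the conversations with players I and II, with questions in the odd positions and answers in the even positions. Let $\rho\in\{0,1\}^r$ be the referee's coins.

A polynomial-size circuit tests whether the referee, given $\rho$ and the answers in $\alpha,\beta$, asks the questions in $\alpha,\beta$ and accepts. Add bits $\xi\in\{0,1\}^b$ for the gate values. This gives a CNF formula $\Phi(\alpha,\beta,\rho,\xi)$ that has exactly one satisfying $\xi$ if the test succeeds, and none otherwise. We regard $\Phi$ as a 0–1 function on the cube of dimension $d=4k+r+b$.

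For a function $f$ on this cube define

$$\mathcal S(f)=\max_{\alpha_1}\operatorname*{avg}_{\alpha_2}\cdots\max_{\alpha_{2k-1}}\operatorname*{avg}_{\alpha_{2k}}\ \max_{\beta,\rho,\xi}f,$$

$$\mathcal V(f)=\operatorname*{avg}_{\beta_1}\min_{\beta_2}\cdots\operatorname*{avg}_{\beta_{2k-1}}\min_{\beta_{2k}}\ \operatorname*{avg}_{\alpha,\rho,\xi}f.$$

For a strategy of player I, let $R(\alpha)$ be the product of the conditional probabilities of the answers in $\alpha$. Then $\mathcal S(R)=2^{-k}$. Against a deterministic strategy of player II, the acceptance probability is the sum of $2^{-r}\Phi R$ over all $\alpha,\rho,\xi$ and all $\beta$ consistent with that strategy. Let $\mathrm{val}(R)$ be its minimum over these strategies. Minimizing from the last answer backwards gives

$$\mathcal V(\Phi R)=\theta\,\mathrm{val}(R),\qquad\text{where }\theta=2^{-3k-b}. \tag{14}$$

Every $f\ge0$ satisfies $f\le2^k\mathcal S(f)R$ for some strategy $R$. To see this, replace the averages in $\mathcal S$ by sums, and let $F(a)$ be the value of the remaining expression once a prefix $a$ of $\alpha$ is fixed. After a prefix $a$ that ends in a question, let player I answer $i$ with probability $F(ai)/F(a)$, or arbitrarily if $F(a)=0$. Appending a question cannot increase $F$. Induction on the prefix therefore gives $f\le F(\alpha)\le F(\emptyset)R(\alpha)$, and $F(\emptyset)=2^k\mathcal S(f)$.

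The functional $\mathcal V$ is monotone and positively homogeneous. So, for a word outside the language,

$$\mathcal V(\Phi f)\le\tfrac13\,\theta\,2^k\mathcal S(f)\qquad\text{for all }f\ge0. \tag{15}$$

We build a cube system with an unknown $f$ that expresses $\mathcal S(f)\le2^{-k}$ and $\mathcal V(\Phi f)\ge\theta/2$.

- The constants $2^{-i}$ are represented by unknowns $t_i$, with $2t_1=1$ and $2t_{i+1}=t_i$. In an $\varepsilon$-solution, $|t_i-2^{-i}|\le\varepsilon$.
- Starting from $f$, process the $d$ one-bit operations of $\mathcal S$ from the inside out. Each step passes from the current unknown $g$ to a new unknown $g'$. A maximum over bit $l$ gives the constraints $g'(s)\ge g(s)$ and $g'(s)\ge g(s^l)$. An average gives $2g'(s)\ge g(s)+g(s^l)$. Require the last unknown to be at most $t_k$.
- Introduce $f'$ with $f'\le f$ and, for every clause of $\Phi$, with $f'$ at most the sum of the literals of that clause. Starting from $f'$, process the operations of $\mathcal V$ in the same way, with the inequalities reversed. Require the last unknown to be at least $t_{3k+b+1}$.

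This system has polynomial size. For a word in the language, take $f=R$ for a strategy with $\mathrm{val}(R)\ge2/3$, take $f'=\Phi R$, and evaluate every operation exactly. By (14) this is a solution, so the instance of Proposition 3.3 has $LB^x=\kappa$.

In an $\varepsilon$-solution, $f'\le\Phi f+\varepsilon$, and each operation adds an error of at most $\varepsilon$. Hence

$$\mathcal S(f)\le2^{-k}+(d+2)\varepsilon,\qquad \mathcal V(\Phi f)\ge\theta/2-(d+3)\varepsilon.$$

For a word outside the language, (15) and $2^k\theta\le1$ then give $\theta/6\le(2d+5)\varepsilon$. Since $\theta\ge2^{-d}$, part 2 of Proposition 3.3 implies

$$LB^x-\kappa\ge\frac1{(12d+30)\,\sigma^c\,36^d}.$$

Multiply $\kappa$ and all weights by this denominator, which has polynomially many bits. The gap becomes at least 1. □

**Proof of Theorem 3.2.** By the time hierarchy theorem [10], some language is decidable in time $2^{O(\nu)}$ on words of length $\nu$, but not in time $O(2^\nu)$. A one-tape machine also decides it in time $2^{O(\nu)}$. We encode its computation in a cube system of dimension $O(\nu)$.

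Write the computation as a $2^k\times2^k$ tableau over a fixed alphabet, where $k=O(\nu)$ is large enough that the two outer columns stay blank. Call these columns and the first row the *boundary*. Boundary entries are computable in polynomial time from the word and the position. Every other entry is a fixed function $G$ of the three nearest entries in the row above. The word is rejected exactly when a rejecting symbol appears.

Number the rows and columns by the reflected Gray code. Cells become points of $\{0,1\}^{2k}$, and adjacent cells differ in one bit.

Any predicate of $s$ with a polynomial-size circuit can be represented by an unknown. Use $f'=1-f$ for a negation, and $f''\le f$, $f''\le f'$, $f''\ge f+f'-1$ for a conjunction. In a solution these constraints force the correct 0–1 values. We write $[\cdot]$ for such predicates.

Given an unknown $f$ and a direction, introduce $f'$ with

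$$f'(s)\ge f(s^l)+[s^l\text{ is the neighbor of $s$ in that direction}]-1\qquad\text{for all }l.$$

These constraints say precisely that $f'(s)$ is at least the value of $f$ at that neighbor, if the neighbor exists.

Take an unknown $f_a$ for each symbol $a$. One or two applications of this device give unknowns $f_a^-,f_a^0,f_a^+$ that bound $f_a$ from above at the three cells above $s$. Require $f_a\le0$ for each rejecting symbol $a$, and, for all symbols $a,a',a''$,

$$f_a\ge[s\text{ is a boundary cell containing }a],$$

$$f_{G(a,a',a'')}\ge f_a^-+f_{a'}^0+f_{a''}^+-2-[s\text{ is a boundary cell}].$$

If the word is accepted, the indicator functions of the symbols in the tableau extend to a solution. Conversely, in any solution, induction on the rows shows that $f_a(s)=1$ whenever cell $s$ contains $a$. So no rejecting symbol occurs.

The system has size $\nu^{O(1)}$ and dimension $O(\nu)$. Proposition 3.3 gives an instance with $N=\nu^{O(1)}$ and $T\le2^{C\nu}$ for a constant $C$, in which $LB^x\le\kappa$ exactly when the word is accepted. An algorithm as in the theorem, with $\varepsilon_0=1/(2C)$, would decide the language in time $\nu^{O(1)}2^{\nu/2}$. This is a contradiction. □

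An estimate with additive error below $1/2$ separates the two cases of Theorem 3.1. We therefore obtain the following.

**Corollary 3.7.** *No deterministic polynomial-time algorithm computes $LB^x$ for $1|\mathrm{sp}|\sum w_jC_j$ with additive error below $1/2$. Unless PSPACE = EXPTIME, no polynomial-space algorithm does so either.*

### 3.2. Release dates and parallel identical machines

We now remove the precedence constraints and return to the three problems of [23].

**Theorem 3.8.** *For each of $1|r_j|\sum w_jC_j$, $P||\sum w_jC_j$ and $P|r_j|\sum w_jC_j$, deciding whether $LB^x\le\kappa$ is NP-complete. It is NP-hard to distinguish $OPT\le\kappa$ from $LB^x\ge\kappa+1$, already for one machine with one nonzero release date, and for two machines without release dates.*

The proof uses the decomposition behind column generation [1]. A *pseudo-schedule* fills $[0,T]$ on one machine with copies of jobs and unit idle periods. It respects release dates, but may contain any number of copies of each job.

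Given $x\ge0$ satisfying (2), put flow $x_{jt}$ on an arc $(t-p_j,t)$ and flow $m-\lambda_t$ on an idle arc $(t-1,t)$. Exactly $m$ units cross each period, so this is a flow of value $m$ from $0$ to $T$. Path decomposition shows that $x$ is $m$ times a convex combination of pseudo-schedules. Conversely, every such combination satisfies (2).

The hardness part adapts the classical reductions for the scheduling problems themselves [3, 15]. We add the digit device familiar from the unbounded knapsack problem [18], so that repeating jobs does not help.

**Proof of Theorem 3.8.**

*Membership in NP.* Associate with each pseudo-schedule a vector in $\mathbb R^{2n}$ that lists, for each job, the number of its copies and the sum of their completion times. Each vertex of the convex hull of these vectors is the unique minimizer of some linear function. That function assigns a real weight to the completion times of each job. Treat idle periods as copies of a unit job of weight zero.

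Take a pseudo-schedule that attains the vertex. The release dates cut $[0,T)$ into at most $n+1$ half-open intervals. The copies that start in one interval form a contiguous block, and all of them are released by the start of that block. Sort each block by nonincreasing ratio of weight to processing time, breaking ties by job index. Smith's exchange argument [16] is valid for real weights, so the linear function does not increase. Hence every vertex is attained by a pseudo-schedule with at most $(n+1)^2$ runs of identical copies.

Such a pseudo-schedule has a description of polynomial length, and its vector is computed by summing arithmetic progressions. By Carathéodory's theorem, $2n+1$ of them suffice to reproduce the left-hand sides of (1) and the values $C_j$ of any feasible $x$. They form the certificate. The verifier finds their multipliers by solving a linear program of polynomial size.

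*Hardness.* Let $a_1,\dots,a_k$ be an instance of PARTITION with sum $2A$, and let $H=2k(2^k+A)$. For $1\le i\le k$ and $b\in\{0,1\}$, create a job released at time 0 whose processing time and weight both equal

$$H^2+2^{i-1}H+ba_i.$$

The total processing time is $2B$, where $B=kH^2+(2^k-1)H+A$. A partition yields a set of jobs of total length $B$.

Conversely, suppose $B$ is a sum of job lengths, with repetitions allowed. Since $B<(k+1)H^2$, there are at most $k$ terms, and so there are no carries in base $H$. Thus there are exactly $k$ terms, their powers $2^{i-1}$ sum to $2^k-1$, and their numbers $ba_i$ sum to $A$. If a power were repeated, merging two copies would express $2^k-1$ as a sum of fewer than $k$ powers of two, which is impossible. So each $i$ occurs once, and we have a partition.

*Two machines.* Put $\kappa=B^2+\frac12\sum_jp_j^2$. If a partition exists, both machines can finish at time $B$, and by (4) this schedule costs $\kappa$.

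Otherwise, every pseudo-schedule has an idle period before time $B$ or a busy period after it. For a feasible $x$, let

$$I=\sum_{t\le B}(2-\lambda_t)=\sum_{t>B}\lambda_t.$$

The pseudo-schedules that make up $x$ have total multiplier 2, so $2I\ge2$. The load is obtained from the constant load 2 on $[0,B]$ by postponing $I$ units, each by at least one period. By (4), the objective is at least $\kappa+I\ge\kappa+1$.

*One machine.* Add a job 0 with $r_0=B$, $p_0=1$ and $w_0=2$. The objective becomes $\sum_jp_jC_j+C_0$, where sums now include job 0. Put

$$\kappa=\frac12\Big((2B+1)^2+\sum_jp_j^2\Big)+B+1.$$

If a partition exists, there is a schedule without idle time that starts job 0 at time $B$, and it costs $\kappa$.

For a feasible $x$, let $I=\sum_{t\le2B+1}(1-\lambda_t)$. By (4) and $C_0\ge B+2-x_{0,B+1}$, the objective is at least $\kappa+I+1-x_{0,B+1}$. If there is no partition, every pseudo-schedule that starts job 0 at time $B$ is idle in some earlier period. Then $I\ge x_{0,B+1}$, and $LB^x\ge\kappa+1$. □

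**Corollary 3.9.** *Unless P = NP, none of these three problems has a polynomial-time computable bound $LB$ with $LB^x\le LB\le OPT$ on all instances.*

Indeed, such a bound would distinguish the two cases of Theorem 3.8.

Finally, the NP certificate reproduces all the values $C_j$. It therefore remains valid if precedence is imposed only through the aggregated inequalities $C_k\ge C_j+p_k$ for $j\prec k$. That version of the relaxation stays in NP, while the period-by-period version (3) is EXPTIME-complete. We leave open the complexity of the bound with release dates when (3) is imposed only along chains, the orders that arise from splitting jobs into consecutive pieces.

## References

[1] J.M. van den Akker, C.A.J. Hurkens, M.W.P. Savelsbergh, Time-indexed formulations for machine scheduling problems: column generation, INFORMS J. Comput. 12 (2000) 111–124.

[2] H. Belouadah, M.E. Posner, C.N. Potts, Scheduling with release dates on a single machine to minimize total weighted completion time, Discrete Appl. Math. 36 (1992) 213–231.

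[3] J. Bruno, E.G. Coffman Jr., R. Sethi, Scheduling independent tasks to reduce mean finishing time, Comm. ACM 17 (1974) 382–387.

[4] N. Christofides, R. Alvarez-Valdés, J.M. Tamarit, Project scheduling with resource constraints: a branch and bound approach, European J. Oper. Res. 29 (1987) 262–273.

[5] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, Inform. Process. Lett. 8 (1979) 96–97.

[6] M.E. Dyer, L.A. Wolsey, Formulating the single machine sequencing problem with release dates as a mixed integer program, Discrete Appl. Math. 26 (1990) 255–270.

[7] W.L. Eastman, S. Even, I.M. Isaacs, Bounds for the optimal scheduling of n jobs on m processors, Management Sci. 11 (1964) 268–279.

[8] U. Feige, J. Kilian, Making games short, in: Proc. 29th ACM STOC, 1997, pp. 506–516.

[9] L.A. Hall, A.S. Schulz, D.B. Shmoys, J. Wein, Scheduling to minimize average completion time: off-line and on-line approximation algorithms, Math. Oper. Res. 22 (1997) 513–544.

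[10] J. Hartmanis, R.E. Stearns, On the computational complexity of algorithms, Trans. Amer. Math. Soc. 117 (1965) 285–306.

[11] S. Im, S. Li, Better unrelated machine scheduling for weighted completion time via random offsets from non-uniform distributions, in: Proc. 57th IEEE FOCS, 2016; arXiv:1606.08817.

[12] Y.T. Kalai, R. Raz, O. Regev, On the space complexity of linear programming with preprocessing, in: Proc. ITCS, 2016.

[13] D. Koller, N. Megiddo, The complexity of two-person zero-sum games in extensive form, Games Econom. Behav. 4 (1992) 528–552.

[14] E.L. Lawler, Sequencing jobs to minimize total weighted completion time subject to precedence constraints, Ann. Discrete Math. 2 (1978) 75–90.

[15] J.K. Lenstra, A.H.G. Rinnooy Kan, P. Brucker, Complexity of machine scheduling problems, Ann. Discrete Math. 1 (1977) 343–362.

[16] W.E. Smith, Various optimizers for single-stage production, Naval Res. Logist. Quart. 3 (1956) 59–66.

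[17] S. Li, Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations, in: Proc. 58th IEEE FOCS, 2017; arXiv:1707.08039.

[18] G.S. Lueker, Two NP-complete problems in nonnegative integer programming, Report 178, Computer Science Laboratory, Princeton University, 1975.

[19] R.H. Möhring, A.S. Schulz, F. Stork, M. Uetz, Solving project scheduling problems by minimum cut computations, Management Sci. 49 (2003) 330–350.

[20] Y. Pan, L. Shi, On the equivalence of the max-min transportation lower bound and the time-indexed lower bound for single-machine scheduling problems, Math. Program. 110 (2007) 543–559.

[21] C.H. Papadimitriou, M. Yannakakis, A note on succinct representations of graphs, Inform. and Control 71 (1986) 181–185.

[22] D. Průša, T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, SIAM J. Optim. 29 (2019) 1745–1771.

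[23] R.N. Uma, J. Wein, D.P. Williamson, On the relationship between combinatorial and LP-based lower bounds for NP-hard scheduling problems, Theoret. Comput. Sci. 361 (2006) 241–256.
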